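# LINEAR VERSUS ARBITRARILY SLOW CONVERGENCE OF TWO EXTRAGRADIENT ALGORITHMS ON THE SAME PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Hieu's experiments, the modified subgradient extragradient algorithm and the extragradient method need almost the same number of iterations. We show that either method can be arbitrarily slower than the other. For each admissible stepsize and each prescribed rate, we construct a monotone Lipschitz problem in the plane on which one method converges linearly from every starting point. The other method, started in an open set, is slower than the prescribed rate along a subsequence. On a pseudomonotone problem in $\mathbb R^4$ it is slower at all large iterations, and its general residual bound $o(n^{-1/2})$ cannot be improved. The linear convergence in these examples is necessarily nonuniform in the starting point. For uniform iteration counts on pseudomonotone problems we obtain a quadratic gap.

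## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $f:H\times H\to\mathbb R$ vanishes on the diagonal of $C$. We consider the equilibrium problem

$$\text{find } x^*\in C \text{ with } f(x^*,y)\ge 0 \text{ for every } y\in C. \tag{1}$$

For a stepsize $\lambda>0$, write $\operatorname{prox}^K_a x$ for the minimizer of $\lambda f(a,\cdot)+\frac12\|\cdot-x\|^2$ over $K$, and omit $K$ when $K=C$. The extragradient method [5, 7, 12] is

$$\text{(EGM)}\qquad y_n=\operatorname{prox}_{x_n}x_n,\qquad x_{n+1}=\operatorname{prox}_{y_n}x_n .$$

Building on [2, 9, 11], Hieu [6] proposed the method

$$\text{(MEGM)}\qquad y_n=\operatorname{prox}_{y_{n-1}}x_n,\qquad x_{n+1}=\operatorname{prox}^{T_n}_{y_n}x_n ,$$

where $T_n$ is a half-space. He proved weak convergence for pseudomonotone Lipschitz-type bifunctions when $\lambda<1/(4c_1+2c_2)$. An iteration of MEGM is cheaper than one of EGM, and in Tables 1–3 of [6] the two iteration counts never differ by more than two. It is natural to ask whether some version of this agreement is a theorem.

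Several results suggest that it might be. Both methods approximate the proximal point method, and they have linear rates of the same order on bilinear and on strongly convex-concave saddle problems [10]. The extragradient and Popov methods also have the same worst-case last-iterate rate on monotone variational inequalities [1].

The methods are easily separated by a large stepsize: for the identity operator and $2/3<\lambda<1$, only EGM converges. For stepsizes admissible for both, the closest results we know are those of Feng et al. [3, 4]. They separate the extragradient and optimistic methods on games whose payoffs change periodically with the iteration number. We know of no earlier separation for one fixed problem.

We give such separations within the hypotheses of [6]. Fix an admissible $\lambda$ and a positive sequence $\tau_n\to0$. Call either method *fast* and the other one *slow*. In the first two examples below, which depend on these data, the fast method converges linearly from every starting point.

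- For a monotone problem in $\mathbb R^2$, the error of the slow method is at least $\tau_n$ infinitely often, from an open set of starting points (Theorem 3.2).
- For a pseudomonotone problem in $\mathbb R^4$, it is at least $\tau_n$ for all large $n$, from half of all starting points (Theorem 3.5). With the stopping rules of [6], the iteration counts can be $O(\log(1/\mathrm{TOL}))$ and $\mathrm{TOL}^{-2+o(1)}$ along a sequence of tolerances. The exponent $2$ is the largest possible.
- There are pseudomonotone problems on which the fast method halves the error from every point in $O(m)$ iterations, while the slow method needs more than $m^2/250$ (Theorem 4.1).

Section 2 contains the assumptions and two lemmas. Section 3 constructs the examples, and Section 4 treats bounds that are uniform in the starting point.

## 2. Preliminaries

We use the hypotheses of [6]. The solution set $S$ of (1) is assumed nonempty, and $d(x)$ denotes the distance from $x$ to $S$.

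**Condition 1**

(A1) $f$ is pseudomonotone on $C$, that is, $f(x,y)\ge0$ implies $f(y,x)\le0$;

(A2) $f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2$ on $H$, where $c_1,c_2>0$;

(A3) $f(\cdot,y)$ is sequentially weakly upper semicontinuous on $C$ for $y\in C$;

(A4) $f(x,\cdot)$ is convex and subdifferentiable on $H$ for $x\in C$.

**Condition 2**

$$\sigma:=1-4\lambda c_1-2\lambda c_2>0 .$$

A *run from* $u\in C$ starts with $x_0=u$. For MEGM we also take $y_0=u$ and $x_1=\operatorname{prox}_u u$. For $n\geq1$,

$$T_n=\{z:\langle x_n-\lambda \hat w_n-y_n,\,z-y_n\rangle\le0\},$$

where $\hat w_n\in\partial f(y_{n-1},\cdot)(y_n)$ is a subgradient from the optimality condition for $y_n$. Thus $C\subset T_n$. The stopping rules of [6] are $E_n\le\mathrm{TOL}$, with

$$E_n=\|x_n-y_n\|\ \ \text{(EGM)},\qquad E_n=\|y_n-y_{n+1}\|+\|x_{n+1}-y_n\|\ \ \text{(MEGM)}.$$

To treat both methods together, let $p_n=x_n$ for EGM and $p_n=y_{n-1}$ for MEGM, and put

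$$e_n=4\lambda c_1\|x_n-p_n\|^2,\qquad \Delta_n^2=\|x_n-y_n\|^2+\|x_{n+1}-y_n\|^2,\qquad V_n=d(x_n)^2+e_n .$$

The first lemma is the basic estimate of [6, 12], written for an arbitrary point of $C$.

**Lemma 2.1.** *Under Conditions 1 and 2, for $v\in C$ and $n\ge1$ (and also $n=0$ for EGM),*

$$\|x_{n+1}-v\|^2+e_{n+1}\le\|x_n-v\|^2+e_n+2\lambda f(y_n,v)-\sigma\Delta_n^2. \tag{2}$$

*Consequently $\{x_n\}$ is bounded, $V_{n+1}\le V_n-\sigma\Delta_n^2$, and $\min_{i\le n}E_i=o(n^{-1/2})$.*

*Proof.* The optimality conditions, together with the definition of $T_n$ for MEGM, give

$$\begin{aligned}\lambda\big(f(p_n,x_{n+1})-f(p_n,y_n)\big)&\ge\langle x_n-y_n,x_{n+1}-y_n\rangle,\\ \lambda\big(f(y_n,v)-f(y_n,x_{n+1})\big)&\ge\langle x_n-x_{n+1},v-x_{n+1}\rangle .\end{aligned}$$

Adding them and applying (A2) to $(p_n,y_n,x_{n+1})$ yields

$$\|x_{n+1}-v\|^2\le\|x_n-v\|^2+2\lambda f(y_n,v)-\Delta_n^2+2\lambda c_1\|p_n-y_n\|^2+2\lambda c_2\|x_{n+1}-y_n\|^2 .$$

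Now (2) follows from $2\lambda c_1\|p_n-y_n\|^2\le e_n+4\lambda c_1\|x_n-y_n\|^2$ and $e_{n+1}\le4\lambda c_1\|x_{n+1}-y_n\|^2$.

For $v\in S$ we have $f(y_n,v)\le0$. This gives boundedness, the inequality for $V_n$, and $\sum\Delta_n^2<\infty$. Since $E_n\le2\Delta_n+\Delta_{n+1}$, also $\sum E_n^2<\infty$. □

All our examples have

$$C=H=\mathbb C\ \text{ or }\ \mathbb C^2,\qquad f(x,y)=\lambda^{-1}\langle Ax,y-x\rangle, \tag{3}$$

with the real inner product. The operator $A$ will be pseudomonotone and $O(\delta)$-Lipschitz, with the origin as its only zero. In the constructions and their proofs, *all constants in $O(\cdot)$ are absolute*, and $\delta>0$ is fixed and sufficiently small. In particular we require $\operatorname{Lip}(A)\le2\lambda\sqrt{c_1c_2}$, so that Condition 1 holds with the prescribed constants. Thus $\delta$ and

$$q=e^{-\delta^2/9}<1$$

depend only on $\lambda,c_1,c_2$.

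In the setting (3) we have $T_n=H$, and both methods read

$$y_n=x_n-Ap_n,\qquad x_{n+1}=x_n-Ay_n .$$

Lemma 2.1 gives $Ay_n\to0$ and $x_n-y_n\to0$, hence $x_n\to0$. Moreover,

$$E_n=\|Ax_n\|\ \ \text{(EGM)},\qquad E_n\ge\|x_{n+1}-y_{n+1}\|=\|Ay_n\|\ \ \text{(MEGM)}. \tag{4}$$

**Lemma 2.2.** *Let $\xi$ be a complex coordinate such that $\xi(Ax)=\mu(x)\xi(x)$ with $|\mu|\le2\delta$, and let $\xi(u)\ne0$.*

(i) *The ratios $Q_n=\xi(y_n)/\xi(x_n)$ are defined, and*

$$\xi(x_{n+1})=(1-\mu(y_n)Q_n)\,\xi(x_n). \tag{5}$$

*For EGM, $Q_n=1-\mu(x_n)$. For MEGM, $Q_0=1$ and*

$$Q_{n+1}=1-\frac{\mu(y_n)Q_n}{1-\mu(y_n)Q_n}. \tag{6}$$

*In both cases $|Q_n-1|\le2|\mu(p_n)|$ whenever $p_n$ is defined.*

(ii) *If the multiplier takes the same value $\mu$ at all $x_n,y_n$ with $n_1\le n<n_2$, then $\xi(x_{n_2})=\zeta^{\,n_2-n_1}(1+O(\delta))\,\xi(x_{n_1})$, where $\zeta$ equals*

$$\zeta_E=1-\mu+\mu^2\ \ \text{(EGM)},\qquad \zeta_M=\tfrac12-\mu+\sqrt{\tfrac14+\mu^2}=\zeta_E-\mu^4+O(\delta^6)\ \ \text{(MEGM)}.$$

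*Proof.* Part (i) follows by substitution and induction. Part (ii) is immediate for EGM.

For MEGM with constant $\mu$, the map in (6) sends the disc $|Q-1|\le4\delta$ into itself and has derivative $O(\delta)$. Its fixed point $Q^*$ therefore satisfies $|Q_n-Q^*|\le8\delta\,2^{-(n-n_1)}$. The number $1-\mu Q^*$ is the root near $1$ of $\zeta^2-(1-2\mu)\zeta-\mu=0$, which is $\zeta_M$. Multiplying the relations (5) gives the claim. □

## 3. Main results

Fix $\lambda,c_1,c_2$ satisfying Condition 2 and a positive sequence $\tau_n\to0$. We may assume that $\tau_n$ is nonincreasing. Designate either one of the methods as fast and the other as slow. For an interval $J$, let

$$\chi_J(t)=\min\{1,\operatorname{dist}(t,\mathbb R\setminus J)\}.$$

**Example 1.** Here $H=\mathbb C$. We modify the operator $\delta x$ on a sequence of rings and rectangles. Each ring steers the slow method into the next rectangle, where the operator nearly vanishes on a segment, and steers the fast method past it.

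Let $\eta=1/100$ and $\mu_*=\delta(1+i\eta)$. For each method, let $\vartheta=\operatorname{Im}\log\zeta/\operatorname{Re}\log\zeta$, with $\zeta$ from Lemma 2.2 evaluated at $\mu_*$. Denote the values for the fast and the slow method by $\vartheta_{\rm f}$ and $\vartheta_{\rm s}$. Both are $\eta+O(\delta)$. They are different, because

$$\frac{\log\zeta_M}{\log\zeta_E}=1+\mu_*^3+O(\delta^4),\qquad \operatorname{Im}\mu_*^3=(3\eta-\eta^3)\delta^3 .$$

Hence some positive integer multiple $\Lambda$ of $2\pi/\vartheta_{\rm s}$ satisfies

$$\vartheta_{\rm s}\Lambda\equiv0,\qquad \vartheta_{\rm f}\Lambda\equiv\tfrac{3\pi}4+O(\delta)\pmod{2\pi}. \tag{7}$$

Put $T=1003+\Lambda$ and

$$h(t,\phi)=\eta\big(\chi_{[0,1001]}(t)\sin\phi+\chi_{[1001,T]}(t)\big).$$

Starting from $R_1=1$, define

$$r_j=\tfrac23e^{-T}R_j,\qquad \nu_j=r_j/N_j,\qquad R_{j+1}=\nu_j/2,$$

where the increasing integers $N_j\ge4$ are chosen so that $\tau_{N_j}\le\delta r_j$. On the $j$-th *ring* $\frac32r_j\le|x|\le R_j$, set

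$$Ax=\delta\big(1+i\,h(\log(R_j/|x|),\arg x)\big)x .$$

On the rectangle $K_j=\{a+ib:\ \nu_j\le a\le1.1r_j,\ |b|\le r_j\}$, set

$$A(a+ib)=\delta\big(a-\psi_j(a)(1-b^2/r_j^2)+ib\big),\qquad \psi_j(a)=\big(\min\{a,\,11r_j-10a\}-\nu_j\big)_+ .$$

Elsewhere let $Ax=\delta x$. Note that $K_j\subset\{2R_{j+1}\le|x|\le1.49r_j\}$, so the rings and rectangles are disjoint.

A run with $|u|>R_j$ *enters* the $j$-th ring at the first $n$ with $|x_n|\le R_j$. It *leaves* at the first $n$ with $|x_n|<\frac32r_j$.

**Lemma 3.1.** (i) *$A$ is monotone and $O(\delta)$-Lipschitz, and $|Ax|\le2\delta|x|$. Moreover, $|Ax|\ge\delta\nu_j$ on $K_j$, and $|Ax|\ge\delta|x|$ outside the rectangles.*

(ii) *Suppose that a run enters a ring with $|\arg x_n|\le7\pi/8$. Then it leaves with argument within $1/20$ of $0$ for the slow method, and within $1/20$ of $-3\pi/4$ for the fast method.*

*Proof.* (i) The formulas agree on the boundaries. On a ring, the derivative of $A$ is almost everywhere within $3\eta\delta$ of $\delta I$. On $K_j$ it is almost everywhere

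$$\delta\begin{pmatrix}1-\psi_j'(a)(1-b^2/r_j^2)&2\psi_j(a)b/r_j^2\\0&1\end{pmatrix}.$$

Since $-10\le\psi_j'\le1$ and $0\le\psi_j\le r_j$, the first diagonal entry is at least $b^2/r_j^2$, and the off-diagonal entry has modulus at most $2|b|/r_j$. So the derivative is $O(\delta)$ and has positive semidefinite symmetric part almost everywhere. This gives Lipschitz continuity and monotonicity. The bounds on $|Ax|$ follow from the formulas, using $0\le\psi_j(a)\le a-\nu_j$ on $K_j$.

(ii) Write $t_n=\log(R_j/|x_n|)$ and $\phi_n=\arg x_n$. On the ring, (5) gives

$$t_{n+1}=t_n+\delta+O(\delta^2),\qquad \phi_{n+1}=\phi_n-\delta h(t_n,\phi_n)+O(\delta^2).$$

By the usual error bound for Euler's method, the run follows $d\phi/dt=-h$ within $O(\delta)$ on any $t$-interval of length at most $1002$.

On $[0,1001]$ this equation multiplies $\tan(\phi/2)$ by $e^{-10}$, which brings $|\phi|$ below $1/100$. The intervals $[1001,1002]$ and $[T-1,T]$ together change $\phi$ by $-\eta+O(\delta)$. On the remaining interval, of length $\Lambda$, the multiplier equals $\mu_*$ except in $O(1)$ steps at the ends. By Lemma 2.2(ii), $\phi$ changes there by $-\vartheta\Lambda+O(\delta)$. Now apply (7). □

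**Theorem 3.2.** *For the data fixed above, there is a monotone Lipschitz problem (3) in $\mathbb R^2$ that satisfies Condition 1, has $S=\{0\}$, and has the following properties.*

(i) *Every run of the fast method satisfies $\|x_{n+1}\|\le q\|x_n\|$ for all large $n$.*

(ii) *Every run of the slow method from the open set $\{|u|>1,\ \operatorname{Re}u>0\}$ satisfies, for infinitely many $n$,*

$$\|x_n\|\ge\tau_n\qquad\text{and}\qquad\min_{i\le n}E_i\ge\tau_n/n .$$

*Proof.* Take Example 1 and $u\ne0$. If $y_n$ lies in no rectangle, then $\operatorname{Re}\mu(y_n)=\delta$, and (5) gives

$$|x_{n+1}|\le e^{-\delta/2}|x_n|. \tag{8}$$

If $y_n\in K_j$, then $x_n$ and $x_{n+1}$ lie strictly between rings $j$ and $j+1$. So a run never returns to a ring that it has left.

Say that the run *meets* $K_j$ at time $n$ if $x_n$ or $y_n$ belongs to $K_j$. Since $x_n\to0$, this happens finitely often for each $j$. Outside the rings and rectangles the multiplier is the real number $\delta$. By Lemma 2.2(ii) and (8), the argument therefore changes by only $O(\delta)$ on any stretch of the run that lies outside the rings and meets no rectangle. In particular, after its last meeting with $K_j$, a run enters ring $j+1$ with

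$$|\arg x_n|\le\pi/2+O(\delta). \tag{9}$$

(i) Suppose that a fast run meets some $K_j$. By (9) and Lemma 3.1, it leaves ring $j+1$ with argument within $1/20$ of $-3\pi/4$. It then stays in the left half-plane, misses $K_{j+1}$, and enters ring $j+2$ with $|\arg x_n|\le7\pi/8$. By induction it misses all later rectangles. Hence every fast run satisfies (8) for all large $n$.

(ii) The slow run enters the first ring with (9). By Lemma 3.1 and induction, it leaves every ring $j$, at a time $n_j$, with $|\arg x_{n_j}|\le1/20$. Thus $|x_{n_j}-r_j|\le0.6r_j$ and $e_{n_j}=O(\delta^2r_j^2)$.

Apply (2) with $v=r_j$, where $Av=\delta\nu_j$. For $n\ge n_j$, monotonicity gives

$$\lambda f(y_n,v)\le\langle Av,v-y_n\rangle\le3\delta\nu_jr_j .$$

Therefore $|x_n-r_j|^2\le(0.36+O(\delta))r_j^2$ for $n_j\le n\le n_j+N_j$. It follows that $|x_n|\ge r_j/3$ and $|y_n|\ge r_j/4$ for all $n\le N_j$. By (4) and Lemma 3.1(i), $E_n\ge\delta\nu_j=\delta r_j/N_j$ for these $n$. Both inequalities in (ii) now hold at $n=N_j$. □

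The next example strengthens both lower bounds within the pseudomonotone class of [6].

**Example 2.** Take $k=\pi/2$ if EGM is the fast method, and $k=3\pi/2$ otherwise. Put

$$\kappa=k\sin k,\qquad \Gamma=1-(\kappa+2)\delta^2/4 .$$

A *profile* consists of a nondecreasing $\delta$-Lipschitz function $\varepsilon:\mathbb R\to(0,\delta^3]$ and a $1$-Lipschitz function $\chi:\mathbb R\to[0,1]$. We require that on each component of $\{\chi>0\}$, the function $\varepsilon$ is a constant $k/m$ with $m\in\mathbb N$. Then

$$F(t,\theta)=\varepsilon(t)\Big(\frac{1+\chi(t)}2+\delta\chi(t)\cos\frac{k\theta}{\varepsilon(t)}\Big)$$

is $2\pi$-periodic in $\theta$ and $O(\delta)$-Lipschitz, and $\varepsilon/2\le F\le(1+\delta)\varepsilon$.

For $x=(z,w)\in\mathbb C^2$ with $zw\ne0$, let

$$\rho=\delta+\log|z/w|,\qquad t=\log|w|,\qquad\theta=\arg z,\qquad s(x)=\min\{\delta,\ \delta|\rho|+F(t,\theta)\}.$$

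Let $s(x)=\delta$ if $zw=0$. Define

$$Ax=s(x)Bx,\qquad B(z,w)=\big(-iz,\ (\gamma(\log|w|)-\tfrac i2)w\big),\qquad\gamma=\tfrac38\Gamma\varepsilon,$$

where the second component of $B$ is $0$ at $w=0$.

The operator $B$ is a skew linear map plus the gradient of the convex function $\int_0^{|w|}\gamma(\log r)\,r\,dr$. So it is monotone, and its positive multiple $A$ is pseudomonotone. Also $B$ is $O(1)$-Lipschitz and $\frac12\|x\|\le\|Bx\|\le\|x\|$. The function $s$ equals $\delta$ for $|\rho|\ge1$. For $|\rho|\le1$, both $|z|$ and $|w|$ are comparable to $\|x\|$, so $\|\nabla s\|=O(\delta/\|x\|)$ almost everywhere. Hence $A$ is $O(\delta)$-Lipschitz and vanishes only at $0$.

Both methods damp the rotation of $z$ more than that of $w$, which lowers $\rho$. The term $\gamma$ raises $\rho$. Where $\chi=1$, the two effects nearly cancel on the cone $\rho=0$, on which $s$ is small. The cosine in $F$ then lets one method cross this cone and stops the other. Periodic coefficients are also the source of the separation in [3]. Here the periodicity comes from the motion of the iterates.

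Consider a run with $z_0w_0\neq0$. Let $\rho_n,t_n,\theta_n$ be the coordinates of $x_n$, with angles lifted along the run. Put

$$\varepsilon_n=\varepsilon(t_n),\qquad s_n=s(x_n),\qquad a_n=s(p_n),\qquad b_n=s(y_n),$$

with $a_0=0$ for MEGM. Note that $\varepsilon_n\le2s_n$.

**Lemma 3.3.** *For $n\geq 0$, the numbers $b_n$, $s_{n+1}$ and $a_{n+1}$ are all $s_n(1+O(\delta))$. The $\rho$- and $t$-coordinates of $y_n$ and $x_{n+1}$ differ from those of $x_n$ by $O(s_n^2)$, and*

$$\theta(y_n)=\theta_n+a_n+O(s_n^2),\qquad\theta_{n+1}=\theta_n+b_n+O(s_n^2). \tag{10}$$

*For $n\ge1$ and $\xi\in\{z,w\}$,*

$$-s_n^2\le\log|\xi(x_{n+1})/\xi(x_n)|\le-s_n^2/9, \tag{11}$$

$$\rho_{n+1}-\rho_n=-\tfrac38b_n(2a_n-b_n-\Gamma\varepsilon_n)+O(s_n^3)\le-\tfrac14s_n^2+\varepsilon_n^2. \tag{12}$$

*If $z_0w_0=0$, then $s_n=\delta$ for all $n$, and (11) holds for any nonzero coordinate.*

*Proof.* The multipliers of $z$ and $w$ satisfy $|\mu|\le s$ and $\mu=-i\omega s+O(s^2)$, with $\omega=1$ and $\omega=\frac12$ respectively.

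Suppose that $a_n\le2s_n$, as is true for $n=0$. By Lemma 2.2(i), the coordinates $(\rho,t,\theta)$ of $y_n$ differ from those of $x_n$ by $O(s_n)$. Since $s$ is $O(\delta)$-Lipschitz in these coordinates, $b_n=s_n(1+O(\delta))$. By (5), the same argument applies to $s_{n+1}$. As $a_{n+1}$ is either $s_{n+1}$ or $b_n$, the induction continues.

Lemma 2.2(i) now gives $Q_n=1+i\omega a_n+O(s_n^2)$, and in particular $|Q_n|=1+O(s_n^2)$. Taking logarithms in (5), we get

$$\log\frac{\xi(x_{n+1})}{\xi(x_n)}=i\omega b_n-\frac{\omega^2}2b_n(2a_n-b_n)-\gamma_\xi b_n+O(s_n^3),$$

where $\gamma_z=0$ and $\gamma_w=\gamma(t_n)$. These two expansions give the coordinate estimates, (10), and the equality in (12).

For $n\ge1$ we have $b_n(2a_n-b_n)=s_n^2(1+O(\delta))$ and $0\le\gamma_\xi b_n\le(\frac34+O(\delta))s_n^2$. This proves (11). The inequality in (12) follows from $\frac38s_n\varepsilon_n\le\varepsilon_n^2+\frac9{256}s_n^2$.

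Finally, a zero coordinate remains zero, and the same calculation then applies to the other coordinate. □

The difference between the methods appears after four steps.

**Lemma 3.4.** *Let $z_0w_0\ne0$ and $n\ge3$.*

(i) *For the fast method, $\chi(t_n)=1$ implies $\rho_{n+4}\le\rho_n-\delta^2s_n^2$.*

(ii) *For the slow method, $\rho_n\ge0$ implies $\rho_{n+4}\ge0$.*

*Proof.* Lemma 3.3 gives the rough estimate

$$\rho_{n+4}-\rho_n=-\tfrac32s_n^2\big(1-\varepsilon_n/s_n+O(\delta)\big). \tag{13}$$

Let $K_0$ exceed its implied constant by $1$. Write $\varepsilon=\varepsilon_n$ and

$$v_+=\delta|\rho_n|/\varepsilon,\qquad v_-=(1-\chi(t_n))/2,\qquad v=v_+-v_-,\qquad R=v_++v_-+\delta^2 .$$

We claim that, if $v_+$ and $v_-$ are $O(\delta)$, then

$$\rho_{n+4}-\rho_n=-\tfrac38\varepsilon^2\big(4v\pm2|\kappa|\delta^2+O(\delta R)\big), \tag{14}$$

with the plus sign for the fast method and the minus sign for the slow one.

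Under this assumption $s_n=\varepsilon(1+O(\delta))$. For $-2\le j\le3$, the points $x_{n+j}$ and $y_{n+j}$ have $(\rho,t)$ within $O(\varepsilon^2)$ of $(\rho_n,t_n)$. Their $t$-coordinates thus lie in one component of $\{\chi>0\}$. Since $\varepsilon\le\delta^3$, at each of these points

$$s/\varepsilon=1+v+\delta\cos(k\theta/\varepsilon)+O(\delta R). \tag{15}$$

Write

$$\begin{aligned}a_{n+j}&=\varepsilon(1+\alpha_j),&\theta_{n+j}&=\theta_n+\varepsilon(j+X_j),\\ b_{n+j}&=\varepsilon(1+\beta_j),&\theta(y_{n+j})&=\theta_n+\varepsilon(j+1+Y_j).\end{aligned}$$

By Lemma 3.3, the numbers $\alpha_j,\beta_j,X_j,Y_j$ are $O(\delta)$, and

$$X_0=0,\qquad X_{j+1}=X_j+\beta_j+O(\varepsilon),\qquad Y_j=X_j+\alpha_j+O(\varepsilon). \tag{16}$$

Let $g_j=\cos k(\theta_n/\varepsilon+j)$. Then $g_{j+2}=-g_j$ and $g_j^2+g_{j+1}^2=1$. So over any four consecutive indices,

$$\sum g_j=\sum g_jg_{j+1}=0,\qquad\sum g_j^2=2 .$$

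The derivative of $\cos(k\,\cdot)$ at $\theta_n/\varepsilon+j$ is $\kappa g_{j+1}$. Taylor's formula in (15) therefore gives

$$\begin{aligned}\beta_j&=v+\delta g_{j+1}-\kappa\delta g_jY_j+O(\delta R),\\ \alpha_j&=v+\delta g_j+\kappa\delta g_{j+1}X_j+O(\delta R)\quad\text{(EGM)},\qquad\alpha_j=\beta_{j-1}\quad\text{(MEGM)}.\end{aligned} \tag{17}$$

For both methods and $-1\le j\le3$, it follows that $\alpha_j=\delta g_j+O(R)$ and $\beta_j=\delta g_{j+1}+O(R)$. With $X=\frac\delta2(g_1-g_0)$, relations (16) become

$$X_j=X+\tfrac\delta2(g_j-g_{j+1})+O(R),\qquad Y_j=X+\tfrac\delta2(3g_j-g_{j+1})+O(R).$$

Insert these into (17) and sum over $0\le j\le3$. Up to errors $O(\delta R)$,

$$\sum\beta_j=4v-3\kappa\delta^2,\qquad\sum(2\alpha_j\beta_j-\beta_j^2)=-2\delta^2,\qquad\sum\alpha_j=\begin{cases}4v-\kappa\delta^2&\text{(EGM)},\\4v-3\kappa\delta^2&\text{(MEGM)}.\end{cases}$$

On the other hand, (12) and the definition of $\Gamma$ give

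$$\rho_{n+4}-\rho_n=-\tfrac38\varepsilon^2\Big(\sum_{j=0}^3(2\alpha_j-\beta_j+2\alpha_j\beta_j-\beta_j^2)+(\kappa+2)\delta^2+O(\delta^3)\Big).$$

Up to $O(\delta R)$, the bracket is $4v+2\kappa\delta^2$ for EGM and $4v-2\kappa\delta^2$ for MEGM. By the choice of $k$, this is (14). Note that $2|\kappa|\ge\pi$.

(i) If $1-\varepsilon/s_n\ge K_0\delta$, the assertion follows from (13). Otherwise $s_n\le\varepsilon(1+O(\delta))$. As $\chi(t_n)=1$, this forces $v_+=O(\delta)$, while $v_-=0$. The bracket in (14) is then at least $3\delta^2$, and $\frac98\delta^2\varepsilon^2\ge\delta^2s_n^2$.

(ii) Suppose that $\rho_n\ge0>\rho_{n+4}$. By (13),

$$\rho_n=O(s_n^2)\qquad\text{and}\qquad1-\varepsilon/s_n\ge-K_0\delta .$$

The first relation and $s_n\le\delta\rho_n+2\varepsilon$ give $s_n\le3\varepsilon$, so $v_+=O(\delta^4)$. The second relation and $s_n/\varepsilon\le1+v+\delta$ give $v_-=O(\delta)$. The bracket in (14) is then negative. Hence $\rho_{n+4}>\rho_n$, a contradiction. □

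If $|z_0|\ge|w_0|>0$, then $\rho_0\ge\delta$, and so $\rho_n\geq\delta-O(\delta^2)\ge0$ for $n\le6$. For the slow method, Lemma 3.4(ii) gives $\rho_n\ge0$ for all $n$. Summing (12) and using (11), we obtain for both coordinates of such a run

$$|\xi(x_{n'})|\ge|\xi(x_n)|\exp\big(-4\rho_n-4(n'-n)\varepsilon_n^2\big),\qquad1\le n\le n'. \tag{18}$$

Here we used that $t_n$, and hence $\varepsilon_n$, is nonincreasing for $n\geq1$.

**Theorem 3.5.** *For the data fixed above, there is a pseudomonotone Lipschitz problem (3) in $\mathbb R^4$ that satisfies Condition 1, has $S=\{0\}$, and has the following properties.*

(i) *Every run of the fast method satisfies $\|x_{n+1}\|\le q\|x_n\|$ for all large $n$.*

(ii) *Every run of the slow method from $\{(z,w):|z|\ge|w|>0\}$ satisfies*

$$\|x_n\|\ge\tau_n\ \text{ for all large }n,\qquad\min_{i\le n}E_i\ge\frac{\tau_n}{\sqrt n}\ \text{ for infinitely many }n .$$

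*Proof.* Put $T_j=100j^2$, $I_j=[-T_{j+1}+1,-T_j]$ and $l_j=e^{-T_j-100}$ for $j\ge1$. Choose increasing integers $m_j\ge k/\delta^3$ with $\tau_{m_j^2}\le l_{j+1}$. Let $\varepsilon=k/m_j$ on $I_j$, let $\varepsilon$ be affine on the gaps between these intervals, and let $\varepsilon=k/m_1$ for $t\ge-T_1$. Together with $\chi=\sum_j\chi_{I_j}$ this is a profile, and we take the corresponding Example 2.

If $z_0w_0=0$, assertion (i) follows from (11). Assume now that $z_0w_0\ne0$. Whenever $n\geq1$ and $|\rho_n|\ge1$, we have $s_n=\delta$, and (12) gives $\rho_{n+1}\le\rho_n-\delta^2/5$. Hence, for either method, $\rho_n\le2$ for all large $n$.

(i) If $\rho_n\le-1$ for some $n\ge1$, then $s_n=\delta$ from that time on, and (11) proves the claim. Otherwise $-1<\rho_n\le2$ for all large $n$.

The sequence $t_n$ decreases to $-\infty$, and $t_n-t_{n+4}\le5s_n^2\le1$ by (11). Lemma 3.4(i) therefore gives

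$$\rho_{n+4}\le\rho_n-\tfrac{\delta^2}5(t_n-t_{n+4})\qquad\text{whenever }n\geq3\text{ and }\chi(t_n)=1 .$$

The lengths of the intervals $I_j$ tend to infinity. So for large $j$, $\rho_n$ falls by more than $3$ while $t_n$ crosses $I_j$. This is a contradiction.

(ii) Let $n_j$ be the first index with $t_n\le-T_j$. For large $j$ we have $\rho_{n_j}\le2$, $t_{n_j}\ge-T_j-1$ and $\varepsilon_{n_j}=k/m_j$. Since $4k^2<89$, inequality (18) yields

$$t_n\ge-T_j-100,\qquad1\le n\le n_j+m_j^2 .$$

Thus $\|x_n\|\ge l_j$ and $\varepsilon_n\ge k/m_j$ for $n\le m_j^2$. For $m_{j-1}^2\le n\le m_j^2$ we conclude that

$$\|x_n\|\ge l_j\ge\tau_{m_{j-1}^2}\ge\tau_n .$$

Finally, (4) and Lemma 3.3 give $E_i\ge\varepsilon_i\|x_i\|/5$. At $n=m_j^2$ we therefore have

$$\min_{i\le n}E_i\ge\frac{l_j}{5m_j}\ge\frac{l_{j+1}}{m_j}\ge\frac{\tau_n}{\sqrt n}. \qquad\square$$

*Remark 3.6.* Take $\tau_n=1/\log(n+2)$. From a fixed starting point in the set of part (ii), the fast method stops after $O(\log(1/\mathrm{TOL}))$ iterations. Along a sequence of tolerances tending to zero, the slow method needs $\mathrm{TOL}^{-2+o(1)}$ iterations. By Lemma 2.1, $o(\mathrm{TOL}^{-2})$ iterations always suffice. Since $\tau_n$ is arbitrary, the residual bound in Lemma 2.1 cannot be improved even when the other method converges linearly from every point.

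## 4. Uniform iteration counts

The *halving time* of a method is the least $N\ge1$ such that $d(x_n)\le d(u)/2$ for all $u\in C$ and all $n\ge N$. It is infinite if there is no such $N$. The two methods differ in this measure as well.

**Theorem 4.1.** *Let $\lambda,c_1,c_2$ satisfy Condition 2, and designate either method as fast. There is $K=K(\lambda,c_1,c_2)$ with the following property. For every integer $m\geq 5/\delta^3$, there is a pseudomonotone Lipschitz problem (3) in $\mathbb R^4$, satisfying Condition 1, whose halving time is at most $Km$ for the fast method and greater than $m^2/250$ for the slow method.*

*Proof.* Take Example 2 with $\varepsilon\equiv k/m$ and $\chi\equiv1$.

Start the slow method with $|z_0|=|w_0|>0$. Then $\rho_1=O(\delta)$, and (18) gives $\|x_n\|\ge\frac34e^{-89n/m^2}\|u\|$. This exceeds $\|u\|/2$ for $n\le m^2/250$.

For the fast method, the case $z_0w_0=0$ is covered by (11). Otherwise we count the indices $n\ge3$ with $|\rho_n|\le1$. For these, $s_n\ge\max\{\delta|\rho_n|,\varepsilon/2\}$, so Lemma 3.4(i) gives

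$$\rho_{n+4}\le\rho_n-\tfrac12\delta^4(\rho_n^2+\varepsilon^2).$$

By the same lemma, $\{\rho_n\}_{n\ge3}$ decreases along each residue class modulo $4$. In each class, the number of counted indices with $j\varepsilon\le|\rho_n|<(j+1)\varepsilon$ is therefore at most

$$2+\frac{4}{\delta^4\varepsilon(j^2+1)} .$$

Summing over $0\le j\le1/\varepsilon$ gives $O(m/\delta^4)$ indices in all. At every other $n\ge3$ we have $s_n=\delta$, hence $\|x_{n+1}\|\le q\|x_n\|$. The norm is nonincreasing for $n\geq1$, and $\|x_1\|\le2\|u\|$. The bound $Km$ follows. □

For halving times, however, the gap cannot be arbitrary. The proof uses the familiar link between linear convergence and error bounds [8, 13].

**Proposition 4.2.** *Assume Conditions 1 and 2. If one method has finite halving time $N$, then both satisfy $d(x_n)\le K\exp(-n/(K\,169^N))\,d(u)$ for all $u\in C$ and $n\geq0$, where $K$ depends only on $\sigma$.*

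*Proof.* For $p\in C$, put $G(p)=\|p-\operatorname{prox}_pp\|$. Let $p=\operatorname{prox}_ax$ with $a\in C$, and let $p'=\operatorname{prox}_pp$. The optimality conditions give

$$-\lambda f(p,p')\ge G(p)^2,\qquad\lambda\big(f(a,p')-f(a,p)\big)\ge-\|x-p\|G(p).$$

Add them and use (A2) with $\lambda c_1<\frac14$ and $\lambda c_2<\frac12$. This yields $G(p)^2\le2\|x-p\|G(p)+\frac12\|a-p\|^2$, whence

$$G(p)\le2\|x-p\|+\|a-p\|. \tag{19}$$

Let $D_n=G(p_n)+\|x_n-p_n\|$. Nonexpansiveness of the proximal map gives $\|y_n-p_n\|\le D_n$ and $\|y_n-x_n\|\le2D_n$. Inequality (2) with $v=y_n$ gives $\|x_{n+1}-y_n\|\le3D_n$. By (19), $D_{n+1}\le13D_n$ for both methods. Also $D_1\le13G(u)$ and $\|x_1-u\|\le5G(u)$. Hence $\|x_N-u\|\le13^NG(u)$, and the hypothesis implies

$$d(u)\le2\cdot13^NG(u),\qquad u\in C .$$

Apply this at the point $p_n$ of any run, with $n\geq2$. We have $\|x_n-p_n\|\le\Delta_{n-1}$ and, by nonexpansiveness, $G(p_n)\le2\Delta_{n-1}+\Delta_n$. Thus

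$$V_{n+1}\le V_n\le O(169^N)(\Delta_{n-1}^2+\Delta_n^2)\le O(169^N/\sigma)\,(V_{n-1}-V_{n+1}).$$

This is geometric decay at the stated rate.

It remains to bound $V_1$. Inequality (2) for EGM at $n=0$ gives $\sigma G(u)^2\le d(u)^2$. Since $e_1\le G(u)^2$ and $\|x_1-u\|\le5G(u)$, we get $V_1=O(d(u)^2/\sigma)$ for both methods. □

So whenever one method fails to converge linearly from some point, the other has infinite halving time. The dependence on the starting point in Theorems 3.2(i) and 3.5(i) is therefore unavoidable.

## 5. Conclusions

The agreement of iteration counts observed in [6] does not follow from Conditions 1 and 2, even for monotone problems in the plane. Either algorithm can converge linearly from every point while the other converges arbitrarily slowly. For pseudomonotone problems, the slow method can attain the largest exponent that the stopping rules allow.

The examples are unconstrained, so they also separate the original methods of Korpelevich and Popov. Each one is built for a prescribed common stepsize. We have not determined whether the stronger bounds of Theorem 3.5 can hold for a monotone problem. We have also not found the largest possible gap between halving times, which lies between quadratic and exponential by Section 4.
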